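# A SHARP FORM OF THE QUADRATIC MODULUS CRITERION FOR QUASI-LEFT-CONTINUOUS MARTINGALES WITH JUMPS

Claude

*Autonomous unpublished manuscript*

Nishiyama [*Ann. Probab.* **35** (2007) 1194–1200] gave a boundedness criterion, based on the quadratic modulus and an entropy integral, for countable families of stochastic integrals with respect to a compensated integer-valued random measure. We determine how far the entropy condition can be weakened when the random measure is quasi-left-continuous. From an envelope and a bound on the partitioning entropy we form an explicit predictable process $J$. Every family with these data and finite quadratic modulus is almost surely bounded where $J$ is finite. Conversely, every quasi-left-continuous random measure carries such a family, with quadratic modulus at most one, which is almost surely unbounded where $J$ is infinite. In particular, for stable-like jumps of any index in $[1,2)$, the entropy condition cannot be weakened at all.

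**1. Introduction.** This note supplies a converse to the boundedness theorem of Nishiyama [9]. Let $(E,\mathcal E)$ be a Blackwell space. On a stochastic basis satisfying the usual conditions, let $\mu$ be an integer-valued random measure on $\mathbb R_+\times E$ with predictable compensator $\nu$, and write $\tilde\mu=\mu-\nu$. We consider

$$X_t^\psi=W^\psi*\tilde\mu_t,\qquad t\in\mathbb R_+,\ \psi\in\Psi,$$

where $\Psi$ is countable and the predictable functions $W^\psi$ are dominated by an envelope $F$. For each $\varepsilon\in(0,1]$, the set $\Psi$ is partitioned into at most $N(\varepsilon)$ cells. Under a mild separation condition, Theorem 2.6 of [9] shows that $\psi\rightsquigarrow X^\psi_\tau$ is bounded if the quadratic modulus at time $\tau$ is finite and

$$\int_0^1\sqrt{\log N(\varepsilon)}\,d\varepsilon<\infty.\tag{1}$$

No entropy condition is needed for boundedness if $F*\nu_\tau<\infty$, as in the earlier paper [8]. One may therefore ask how much of (1) can be traded for information on the small jumps.

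The answer is expressed by

$$h(a)=\sup_{0<\varepsilon\le1}\Big(\log N(\varepsilon)\wedge\frac{\varepsilon^2}{a^2}\Big),\qquad Q_t(a)=\Big(1\wedge\frac{F^2}{a^2}\Big)*\nu_t,\qquad J_t=\int_0^1h(a)\wedge Q_t(a)\,da.\tag{2}$$

We show that (1) may be replaced, path by path, by $J_\tau<\infty$. Our main result is that nothing weaker will do. If $\mu$ is quasi-left-continuous, then for every $F$ and $N$ there is a family with quadratic modulus at most one whose event of boundedness is almost surely equal to $\{J_\tau<\infty\}$. If also $F\le1$ and $\log N$ satisfies a doubling condition, the oscillation of the family can be made comparable to $J_t$ at all times, up to an additive error with exponential tails. These are statements about the worst family with given $F$ and $N$. A particular family may be bounded for other reasons.

The closest earlier results concern independent summands. The Borisov–Durst theorem ([4], Section 7.3) shows that Ossiander's bracketing condition [10] is necessary for the class of all subsets of $\mathbb N$, and our index set is modelled on that cube. Bass and Pyke [1] combined entropy with the Lévy measure in a sufficient condition for set-indexed Lévy processes. Talagrand ([12], Chapter 11) proved a bracketing theorem for infinitely divisible processes, and in view of it we claim no novelty for our upper bound when $\nu$ and the integrands are nonrandom. Bednorz and Martynek [2] characterized the expected supremum of each symmetric infinitely divisible process by a decomposition of its index set.

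For random compensators there are chaining upper bounds [8, 9, 14]. There are also two-sided estimates in UMD spaces [15], but these exclude $\ell^\infty$. We know of no earlier converse to (1) that applies to a prescribed random measure with a random compensator. The difficulty is that the integrands must be predictable, although the sizes of future jumps are unknown and may depend on the integrals built so far.

Section 2 states the results and their consequences for Lévy processes and for tightness. The Appendix contains the proofs.

## 2. Results.

We follow [6] for random measures. An *envelope* is a predictable function $F:\Omega\times\mathbb R_+\times E\to[0,\infty)$ such that $(F^2\wedge F)*\nu$ is locally integrable, as in Case B of [9]. An *entropy bound* is a nonincreasing function $N:(0,1]\to[1,\infty)$ with $N(1)=1$ and $N(0+)=\infty$. The measure $\mu$ is *quasi-left-continuous* if, almost surely, $\nu(\{t\}\times E)=0$ for all $t$.

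DEFINITION 2.1. An $(F,N)$-*family* consists of a countable set $\Psi$, predictable functions $\mathcal W=\{W^\psi:\psi\in\Psi\}$ with $|W^\psi|\le F$, and partitions $\Pi(\varepsilon)$ of $\Psi$, $0<\varepsilon\le1$, with at most $N(\varepsilon)$ cells. Its *quadratic modulus* is

$$\|\mathcal W\|_{\Pi,t}=\sup_{\varepsilon\in(0,1]\cap\mathbb Q}\ \max_{A\in\Pi(\varepsilon)}\frac{\sqrt{\Delta(A)^2*\nu_t}}{\varepsilon},\qquad\Delta(A)=\sup_{\psi,\phi\in A}|W^\psi-W^\phi|.$$

Its *oscillation* is $S_t=\sup_{\psi,\phi}|X^\psi_t-X^\phi_t|$.

This is the modulus of [9], with the largest scale normalized to one. As there, $\Pi$ *asymptotically separates* $\Psi$ if any finitely many distinct points lie in different cells for all small $\varepsilon$.

DEFINITION 2.2. A *remainder* is a random variable $\xi\ge0$ with $\mathbb Ee^\xi\le2$.

The function $Q_t$ in (2) is a predictable analogue of Pruitt's function [11], without the drift term. Both $h$ and $Q_t$ are nonincreasing in $a$, and both become nondecreasing when multiplied by $a^2$. Moreover $h(a)\le a^{-2}$, and

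$$\int_0^\infty h(a)\,da=2\int_0^1\sqrt{\log N(\varepsilon)}\,d\varepsilon,\qquad\int_0^\infty Q_t(a)\,da=2F*\nu_t.\tag{3}$$

Both identities follow from Fubini's theorem. For the first, note that $h(a)>y$ exactly when $a\sqrt y<\sup\{\varepsilon:\log N(\varepsilon)>y\}$. Thus each of the two known sufficient conditions asks for the area under one graph to be finite, and $J_t$ is the area under both.

We write $\lesssim$ for an inequality up to a universal constant.

**THEOREM 2.3.** *Let $\mu$ be any integer-valued random measure, and consider any $(F,N)$-family.*

(i) *If $F\le1$, there is a remainder $\xi$ such that, almost surely,*

$$\sup_{s\le t}S_s\lesssim(1+\|\mathcal W\|_{\Pi,t}^2)(1+J_t)+\xi\qquad\forall t\in\mathbb R_+.$$

(ii) *For any envelope $F$, almost surely, $X$ is bounded on $[0,t]\times\Psi$ for every $t$ such that $\|\mathcal W\|_{\Pi,t}+J_t<\infty$.*

By (3), this contains Theorem 2.6 of [9], and it needs no separation condition. The next theorem is the main result.

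**THEOREM 2.4.** *Let $\mu$ be quasi-left-continuous, $F$ an envelope and $N$ an entropy bound.*

(i) *On the given stochastic basis there exist an $(F,N)$-family and a remainder $\xi$ such that, almost surely,*

$$\|\mathcal W\|_{\Pi,t}\le1\quad\text{and}\quad\log(1+J_t)\lesssim S_t+\xi\qquad\forall t\in\mathbb R_+.$$

(ii) *Suppose that $\log N(\varepsilon/2)\le C_N(1+\log N(\varepsilon))$ for all $\varepsilon\in(0,1]$, where $C_N\ge1$. Then the family can be chosen so that, almost surely,*

$$\|\mathcal W\|_{\Pi,t}\le1\quad\text{and}\quad J_t\lesssim C_N(S_t+\xi)\qquad\forall t\in\mathbb R_+.$$

*In both parts $(\Psi,\Pi)$ depends only on $N$, and $\Pi$ is nested and asymptotically separates $\Psi$. If $F$ and $\nu$ are nonrandom, so are the $W^\psi$.*

These families belong to Case B of [9]. From now on $\tau$ is a finite stopping time. The two theorems immediately give the following.

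COROLLARY 2.5. *Let $\mu$ be quasi-left-continuous. The family of Theorem 2.4(i) satisfies*

$$\{S_\tau<\infty\}=\{J_\tau<\infty\}\qquad\text{almost surely}.$$

*Hence every $(F,N)$-family with $\|\mathcal W\|_{\Pi,\tau}<\infty$ a.s. is a.s. bounded on $[0,\tau]\times\Psi$ if and only if $J_\tau<\infty$ a.s.*

We next compare this condition with the two known ones.

PROPOSITION 2.6. (i) *On the event $\{\liminf_{a\downarrow0}aQ_\tau(a)>0\}$, we have $J_\tau<\infty$ if and only if (1) holds.*

(ii) *If $\liminf_{\varepsilon\downarrow0}\varepsilon^2\log N(\varepsilon)>0$, then $\{J_\tau<\infty\}=\{F*\nu_\tau<\infty\}$ almost surely.*

(iii) *If $Q_\tau$ is nonrandom and $\liminf_{a\downarrow0}aQ_\tau(a)=0$, then $J_\tau<\infty$ for some entropy bound that violates (1).*

For example, let $\mu$ be the jump measure of a real Lévy process, with $F=|x|\wedge1$ and $\tau=1$. If the Lévy density is of order $|x|^{-1-\alpha}$ near zero, then $Q_1(a)\asymp a^{-\alpha}$. No entropy condition is needed for $\alpha<1$, while all of (1) is needed for every $\alpha\in[1,2)$. This contrasts with the set-indexed stable processes of [1], for which the sufficient condition varies with $\alpha$.

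Part (iii) shows that Theorem 2.3 also covers new cases. Let $x_k=2^{-k!}$, and let the Lévy measure have mass $x_{k-1}^3/x_k^2$ at $x_k$, $k\ge2$. Its Blumenthal–Getoor index is $2$, yet $aQ_1(a)\to0$ along $a=x_k^2$.

For the tightness criterion of [9] (Corollary 2.7 there), no such gain is available in the nondegenerate quasi-left-continuous case.

COROLLARY 2.7. *For each $n$, let $\mu^n$ be quasi-left-continuous, $F^n$ an envelope and $\tau^n$ a finite stopping time. Suppose that $F^n1_{\{F^n>a\}}*\nu^n_{\tau^n}\to0$ in probability for every $a>0$, and that $(F^n\wedge1)^2*\nu^n_{\tau^n}$ does not tend to zero in probability. If $N$ violates (1), there are $(F^n,N)$-families, with a common $(\Psi,\Pi)$ and quadratic moduli at most one, for which $S^n_{\tau^n}$ is not bounded in probability.*

REMARK 1. The theorems also give rates. Let $\mu$ be quasi-left-continuous and $F\le1$. Suppose that $Q_t(a)\asymp ta^{-\beta}$ for $a\le1$, with $0\le\beta<1$, and that $\log N(\varepsilon)=\varepsilon^{-\rho}$ for $\varepsilon<1$, with $\rho>2$. Then $h(a)=a^{-\gamma}$ for $a<1$, where $\gamma=2\rho/(2+\rho)$. The fastest almost sure growth of $S_t$ as $t\to\infty$, among families with bounded modulus, is therefore

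$$J_t\asymp t^{(\gamma-1)/(\gamma-\beta)}.$$

For $\beta=0$ the exponent is $1/2-1/\rho$, which is familiar from the independent case [3].

REMARK 2. Quasi-left-continuity cannot simply be deleted from Theorem 2.4. If $\mu$ is nonrandom, all the integrals vanish, although $J_\tau$ may be infinite.

Nor can $C_N$ be replaced by a universal constant. Let $\mu$ be a Poisson process with rate $4^k$ on $(k-1,k]$, let $F=2^{-k}$ there, and let $\log N(1/2)\ge4^n$. Then $J_k\ge2^k/4$ for $k\le n$. For a family with modulus at most one, the numbers $v_i=\mathbb E[\Delta(\Psi)^21_{(i-1,i]}*\nu_n]$ have sum at most one. The Cauchy–Schwarz inequality gives $\mathbb ES_k\le2\sum_{i\le k}2^i\sqrt{v_i}$. Hence

$$\sum_{k\le n}2^{-k}\,\mathbb ES_k\le4\sqrt n,\qquad\text{whereas}\qquad\sum_{k\le n}2^{-k}J_k\ge n/4.$$

## APPENDIX: PROOFS

The numbers $a_j=2^{-j}$, $j\ge0$, are called *dyadic*, and $C$ denotes universal constants.

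We use two facts about remainders. First, a countable convex combination of remainders is a remainder, by Jensen's inequality. Since $\log2$ is a remainder, additive constants can be absorbed into $C\xi$. Second, suppose that for every $u>0$ an inequality with additive error $C(1+u)$ holds outside an event of probability at most $Ce^{-u}$. Taking the least positive integer $u$ for which this event does not occur, we obtain the inequality almost surely with error $C\xi$.

The first lemma is a form of Freedman's inequality [5]; see [13] for continuous time.

LEMMA A.1. *Let $U$ be real and predictable, with $|U|\le b$ and $U^2*\nu$ locally integrable. For $x>0$, outside an event of probability at most $2e^{-x}$,*

$$|U*\tilde\mu_t|\le b^{-1}U^2*\nu_t+2bx\qquad\forall t.$$

PROOF. The local martingale $M=\pm U*\tilde\mu/(2b)$ satisfies $|\Delta M|\le1$ and $\langle M\rangle\le U^2*\nu/(4b^2)$. The compensator $B$ of $\sum(e^{\Delta M}-1-\Delta M)$ is at most $\langle M\rangle$. The quotient of $e^M$ by the Doléans exponential of $B$ is a positive local martingale starting at one, and it dominates $e^{M-\langle M\rangle}$. It exceeds $e^x$ at some time with probability at most $e^{-x}$. $\square$

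PROOF OF THEOREM 2.3. We use chaining with adaptive truncation, as in [10] and [8], but choose the partitions that enter the chain after seeing the path.

Assume $F\le1$. For $j\ge1$ choose a rational $\delta_j>0$ with $h(a_j)<\delta_j^2/a_j^2\le h(a_j)+1$, and put $\mathcal B_j=\Pi(\delta_j\wedge1)$. By the definition of $h$, this partition has at most $e^{h(a_j)}$ cells.

For $z\in\{0,1\}^{\mathbb N}$ and $\psi\in\Psi$, let $A_j$ be the intersection of the cells containing $\psi$ in those $\mathcal B_i$ with $1\le i\le j$ and $z_i=1$. An empty intersection is $\Psi$. Let $\pi_j$ be the first point of $A_j$ in a fixed enumeration of $\Psi$. Put

$$I_j=1\{\Delta(A_i)\le2a_i\text{ for }0\le i\le j\},\qquad\kappa_j(t)=\Big(1\wedge\frac{\Delta(A_j)^2}{4a_j^2}\Big)*\nu_t,$$

$$U_j=(W^{\pi_j}-W^{\pi_{j-1}})I_{j-1},\qquad V_j=I_{j-1}-I_j,\qquad R_j=(W^\psi-W^{\pi_j})I_j.$$

Since $I_0=1$, induction on $q$ gives

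$$W^\psi-W^{\pi_0}=\sum_{j=1}^q\big(U_j+(W^\psi-W^{\pi_j})V_j\big)+R_q.\tag{4}$$

There are countably many such identities, so they can all be integrated outside one null set. We have $\kappa_j(t)\le Q_t(a_j)$, and

$$|U_j|\le4a_j,\qquad|W^\psi-W^{\pi_j}|V_j\le4a_jV_j,\qquad|R_j|\le2a_j,$$

$$U_j^2*\nu\le16a_j^2\kappa_{j-1},\qquad V_j*\nu\le\kappa_j,\qquad R_j^2*\nu\le4a_j^2\kappa_j.$$

Given $z_1,\dots,z_j$, the pair $(U_j,V_j)$ has at most $e^{H_j}$ possible forms, where $H_j=\sum_{i\le j}z_ih(a_i)$. Apply Lemma A.1 to all of them with $x=H_j+2j+u$. The total exceptional probability is at most $\sum_j4\cdot2^je^{-2j-u}\le4e^{-u}$. The integral of $(W^\psi-W^{\pi_j})V_j$ has finite variation ([6], II.1.28), and its absolute value is at most $4a_j(|V_j*\tilde\mu|+2\kappa_j)$. So outside the exceptional event, for all $z,\psi,j,t$,

$$|U_j*\tilde\mu_t|+|(W^\psi-W^{\pi_j})V_j*\tilde\mu_t|\lesssim a_j\big(\kappa_{j-1}(t)+\kappa_j(t)+H_j+j+u\big).\tag{5}$$

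For fixed $\psi$, the function $R_q$ has at most $2^q$ forms. Apply Lemma A.1 with $x=q$ and the Borel–Cantelli lemma. Almost surely, for each $\psi$ and all large $q$,

$$|R_q*\tilde\mu_t|\le2a_q(\kappa_q(t)+2q)\qquad\forall z,t.\tag{6}$$

Now fix $\omega$ and $t$ such that $K=\|\mathcal W\|_{\Pi,t}$ and $J_t$ are finite. Put $n_0=0$ and $n_j=h(a_j)\wedge Q_t(a_j)$ for $j\ge1$, so that $\sum_ja_jn_j\le2J_t$. Choose $z_j=1$ exactly when $h(a_j)\le Q_t(a_j)$.

If $z_j=1$, then $\kappa_j(t)\le K^2(h(a_j)+1)$. If $z_j=0$, then $\kappa_j(t)\le Q_t(a_j)=n_j$. Also $\kappa_0(t)\le K^2$. Therefore

$$\kappa_j(t)\le(1+K^2)(1+n_j),\qquad\sum_ja_jH_j\le2\sum_ia_in_i\le4J_t.$$

In particular, the right-hand side of (6) tends to zero. Summing (5) in (4) gives

$$|X_t^\psi-X_t^{\pi_0}|\lesssim(1+K^2)(1+J_t)+u.$$

The point $\pi_0$ does not depend on $\psi$, and the bound is nondecreasing in $t$. This proves (i).

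For (ii), apply (i) to the integrands $W^\psi1_{\{F\le1\}}$. The remaining integrals are bounded on $[0,t]$ by $F1_{\{F>1\}}*(\mu+\nu)_t$, which is finite. $\square$

For a predictable $g\ge0$, write $Q^g_t(a)=(1\wedge g^2/a^2)*\nu_t$. The next lemma divides one martingale into $d$ pieces which cannot all be small at any time.

LEMMA A.2. *Let $\mu$ be quasi-left-continuous, $d\ge1$ an integer and $b>0$. Let $g$ be predictable, with values in $\{0\}\cup\{ba_k:k\ge0\}$, and suppose that $g^2*\nu_\infty\le db^2$ almost surely. There exist a predictable partition $D_1,\dots,D_d$ of $\Omega\times\mathbb R_+\times E$ and a remainder $\xi$ such that, almost surely,*

$$\int_0^\infty d\wedge Q^g_t(a)\,da\lesssim\sum_{l=1}^d|g1_{D_l}*\tilde\mu_t|+b\xi\qquad\forall t.$$

*The partition is nonrandom if $g$ and $\nu$ are.*

PROOF. By scaling, take $b=1$. Let $m\ge0$ be the least integer with $2^m\ge d$. Since $\int_1^\infty Q^g_t(a)\,da=Q^g_t(1)\le d$,

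$$\int_0^\infty d\wedge Q^g_t(a)\,da\le1+\sum_{j=0}^ma_j\big(d\wedge Q^g_t(a_j)\big).\tag{7}$$

*The partition.* We deal out the intensity of each jump size cyclically. Put $\eta=1/(25d^3)$ and $\Lambda_k(t)=1_{\{g=a_k\}}*\nu_t$. The process $\Lambda_k$ is predictable, finite and continuous. Assign a point $(\omega,t,x)$ at which $g=a_k$ to $D_l$ if

$$\lfloor\Lambda_k(t)/\eta\rfloor\equiv l\pmod d,$$

and assign $\{g=0\}$ to $D_1$. The change of variable $y=\Lambda_k(s)$ gives

$$\big|1_{\{g=a_k\}\cap D_l}*\nu_t-\Lambda_k(t)/d\big|\le\eta\qquad\forall k,l,t.\tag{8}$$

Set $Y^l=g1_{D_l}*\tilde\mu$.

*One frequency.* Fix $j\le m$ and let $\theta=\theta_j=2\pi/(3a_j)$, so that $\theta\le5d$. Define the continuous processes

$$L^l=(e^{\mathrm i\theta g}-1-\mathrm i\theta g)1_{D_l}*\nu,\qquad L=\frac1d\sum_lL^l,\qquad\chi=-\operatorname{Re}L=\frac1d(1-\cos\theta g)*\nu.$$

By (8),

$$|L^l_t-L_t|\le\eta\sum_{k\ge0}\theta^2a_k^2/2\le1/d.\tag{9}$$

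If $g\ge a_j$, then $g/a_j$ is a power of two, so $1-\cos\theta g=3/2$. Otherwise $\theta g\le\pi/3$, and $1-\cos\theta g$ lies between $g^2/a_j^2$ and $3g^2/a_j^2$. Hence

$$Q^g_t(a_j)\le d\chi_t\le3Q^g_t(a_j)\le3\cdot4^jd.\tag{10}$$

By Itô's formula and quasi-left-continuity, $Z^l=\exp(\mathrm i\theta Y^l-L^l)$ satisfies

$$Z^l=1+Z^l_-(e^{\mathrm i\theta g}-1)1_{D_l}*\tilde\mu.$$

For integers $n\ge0$, let $\sigma_n=\inf\{t:\chi_t\ge n\}$ and

$$U_n=1_{(\sigma_n,\sigma_{n+2}]}\,(e^{\mathrm i\theta g}-1)\sum_l1_{D_l}Z^l_-\exp(L^l_{\sigma_n}).$$

By (9), $|U_n|^2\le2e^8(1-\cos\theta g)$. For $\sigma_n\le t\le\sigma_{n+2}$ we therefore have $|U_n|^2*\nu_t\le2e^8d(\chi_t-n)$, and

$$\sum_l\exp\big(\mathrm i\theta Y^l_t-L^l_t+L^l_{\sigma_n}\big)=\sum_l\exp(\mathrm i\theta Y^l_{\sigma_n})+U_n*\tilde\mu_t.\tag{11}$$

Apply Lemma A.1 to the real and imaginary parts of $U_n$, with the bound $16e^8$ and with $x=2j+u$. Do this for all $j\le m$ and $n<3\cdot4^j$. Outside an event of probability at most $\sum_j12\cdot4^je^{-2j-u}\le27e^{-u}$,

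$$|U_n*\tilde\mu_t|\le d(\chi_t-n)/8+C(j+u)\qquad\text{whenever }\sigma_n\le t\le\sigma_{n+2}.\tag{12}$$

Given $t$, choose $n=(\lfloor\chi_t\rfloor-1)^+$ and put $s=\chi_t-n$. Then $\sigma_n\le t\le\sigma_{n+2}$ and $\chi_t\wedge1\le s<2$. Multiply (11) by $\exp(L_t-L_{\sigma_n})$, which has modulus $e^{-s}$. By (9), the resulting left-hand side differs from $\sum_l\exp(\mathrm i\theta Y^l_t)$ by at most $2e^2$. So (12) gives

$$\Big|\sum_l\exp(\mathrm i\theta Y^l_t)\Big|\le de^{-s}+ds/8+C(1+j+u).$$

Since $1-e^{-s}\ge3s/8$ on $[0,2]$, it follows from (10) that

$$\sum_l(1-\cos\theta_jY^l_t)\ge\tfrac14\big(d\wedge Q^g_t(a_j)\big)-C(1+j+u).\tag{13}$$

*Summing the frequencies.* For every real $y$,

$$\sum_{j\ge0}a_j(1-\cos\theta_jy)\le\sum_{j\ge0}a_j\min(2,\,3y^2/a_j^2)\le10|y|.$$

Multiply (13) by $a_j$, sum over $j\le m$ and use (7). This gives the assertion with error $C(1+u)$, and hence with error $C\xi$. $\square$

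LEMMA A.3. *Let $f:(0,1]\to[0,\infty)$ be nonincreasing, with $f(a/2)\le4f(a)$. If $f(1)\le1$, then*

$$\log\Big(1+\int_0^1f(a)\,da\Big)\le4\int_0^1f(a)\wedge a^{-1}\,da.$$

*Whatever the value of $f(1)$, the two integrals are finite or infinite together.*

PROOF. Put $x_j=a_jf(a_j)$ and $y=\sum_j(x_j\wedge1)$. Then $y$ is at most twice the integral on the right, which we may assume finite. At most $y$ of the $x_j$ exceed one. Since $x_0\le1$ and $x_{j+1}\le2x_j$, every $x_j$ is at most $2^y$. Thus $\int_0^1f\le\sum_jx_j\le y2^y\le e^{2y}-1$. For the last assertion, divide $f$ by $1+f(1)$. $\square$

PROOF OF THEOREM 2.4. Round $F\wedge1$ down to a dyadic number wherever it is positive. This reduces $Q_t(a)$, $a\le1$, by a factor of at most four. So we may assume that $F$ is dyadic or zero.

*Step 1: scales.* We use the standard discretization of a quasi-concave function. Put $\varepsilon_0=d_0=1$. Let $\varepsilon_{r+1}$ be the largest dyadic number less than $\varepsilon_r$ with $\log N(\varepsilon_{r+1})\ge12d_r$. Let $d_{r+1}$ be the largest power of four with $3d_{r+1}\le\log N(\varepsilon_{r+1})$. Set

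$$b_r=\varepsilon_r/\sqrt{d_r},\qquad h_r(a)=d_r\wedge(\varepsilon_r^2/a^2).$$

Then $b_r$ is dyadic, $\varepsilon_{r+1}\le\varepsilon_r/2$, $d_{r+1}\ge4d_r$ and $b_{r+1}\le b_r/4$. Moreover,

$$\log N(\varepsilon)<12d_r\qquad\text{for dyadic }\varepsilon\in(\varepsilon_{r+1},\varepsilon_r].\tag{14}$$

Rounding $\varepsilon$ down to a dyadic number in (2) gives $h\le12\sup_rh_r$, that is,

$$h(a)\le12\max\{d_p,h_{p+1}(a)\}\qquad\text{for }b_{p+1}<a\le b_p.\tag{15}$$

For $r\ge1$ let $\bar b_r=\min(2^rb_r,b_{r-1})$, and let $\mathcal C_r$ be the set of dyadic numbers in $[b_r,\bar b_r]$. It has at most $r+1$ elements. Put

$$\tilde h(a)=\sup_{r\ge1}h_r(a)1_{\{a\le\bar b_r\}}.$$

In (15) we then have $d_p\le1+\tilde h(a)$.

*Step 2: the family.* Block $r$ will have $d_r$ coordinates and variance at most $\varepsilon_r^2$. The best truncation level for its jumps is not known in advance, so we make that level part of the index. For $r\ge1$ and $c\in\mathcal C_r$, define

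$$T_{r,c}=\inf\{t:(F\wedge c)^2*\nu_t\ge\varepsilon_r^2\},\qquad G_{r,c}=(F\wedge c)1_{[0,T_{r,c}]},$$

$$B_r=\{F\le b_r,\ t\le T_{r,b_r}\},\qquad g_{r,c}=G_{r,c}\prod_{s>r}(1-1_{B_s}).$$

The last factor gives finer blocks priority in the use of small jumps. By continuity, $g_{r,c}^2*\nu_\infty\le\varepsilon_r^2\le d_rc^2$. Lemma A.2, with $d=d_r$ and $b=c$, provides sets $D_{r,c,l}$ and a remainder $\xi_{r,c}$.

Let $\Psi$ consist of the sequences $\psi=(c_r,w_r)_{r\ge1}$ with $c_r\in\mathcal C_r$ and $w_r\in\{-1,0,1\}^{d_r}$, such that $(c_r,w_r)=(b_r,0)$ for all large $r$. This set is countable. Put

$$W^\psi=\frac1{16}\sum_{r\ge1}g_{r,c_r}\sum_{l=1}^{d_r}w_{r,l}1_{D_{r,c_r,l}}.$$

For $\varepsilon\in(\varepsilon_{r+1},\varepsilon_r]$, the cells of $\Pi(\varepsilon)$ are obtained by fixing $w_1,\dots,w_r$ and $c_1,\dots,c_{2r}$. These partitions are nested and asymptotically separate $\Psi$.

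*Step 3: envelope, entropy and modulus.* Fix a point where $F>0$, and let $p\ge1$ be the first index with $b_p<F$. Suppose that $r<p$ and $g_{r,c_r}\ne0$ at this point. Since $T_{r,c_r}\le T_{r,b_r}$, the point lies in $B_r$ and in no later $B_s$. This can happen for at most one $r<p$. For $r>p$ we have $g_{r,c_r}\le b_{r-1}$. Hence

$$\sum_rg_{r,c_r}\le F+F+\sum_{r>p}b_{r-1}\le4F,$$

and $|W^\psi|\le F$.

Let $\varepsilon\in(\varepsilon_{r+1},\varepsilon_r]$. If $r=0$, there is one cell. If $r\ge1$, then $4r^2\le4^r\le d_r$, so the logarithm of the number of cells is at most

$$\tfrac43d_r\log3+2r\log(2r+1)\le3d_r\le\log N(\varepsilon).$$

Every cell $A$ of $\Pi(\varepsilon)$ satisfies

$$8\Delta(A)\le\sum_{r<s\le2r}g_{s,c_s}+\sum_{s>2r}\max_{c\in\mathcal C_s}g_{s,c}.$$

For $s>2r$, the integer $m=s-r-1$ satisfies $\sqrt{s+1}\le\sqrt{2m+2}\le m+2$. Minkowski's inequality gives

$$8\sqrt{\Delta(A)^2*\nu_\infty}\le\sum_{s>r}\varepsilon_s+\sum_{s>2r}\sqrt{s+1}\,\varepsilon_s\le\varepsilon_{r+1}\Big(2+\sum_{m\ge0}(m+2)2^{-m}\Big)=8\varepsilon_{r+1}.$$

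So we have an $(F,N)$-family with quadratic modulus at most one.

*Step 4: the lower bound.* Write $\Gamma_{r,c}(a)=d_r\wedge Q^{g_{r,c}}_t(a)$. The family contains the zero integrand, and the signs $w_{r,l}$ can be chosen freely in any finite number of blocks. Also $\sum_r\sum_{c\in\mathcal C_r}c\le3$, so $\sum_{r,c}c\,\xi_{r,c}\le3\xi$ for a remainder $\xi$. Lemma A.2 therefore shows that, almost surely, for all $t$ and all sequences $c_r\in\mathcal C_r$,

$$\sum_{r\ge1}\int_0^1\Gamma_{r,c_r}(a)\,da\lesssim S_t+\xi.\tag{16}$$

Fix $\omega$ and $t$. Let $c_r$ be the largest $c\in\mathcal C_r$ with $T_{r,c}\ge t$, or $b_r$ if there is none. We claim that $G=G_{r,c_r}$ satisfies

$$Q^G_t(a)\ge\tfrac14\big(h_r(a)\wedge Q_t(a)\big)\qquad\text{for }a\le\bar b_r.\tag{17}$$

If there is no such $c$, then $G\le b_r$ and $G^2*\nu_t=\varepsilon_r^2$, which gives $Q^G_t\ge h_r$. Otherwise $G=F\wedge c_r$ on $[0,t]$, so $Q^G_t(a)=Q_t(a)$ for $a\le c_r$. If $c_r<a\le\bar b_r$, then $2c_r\in\mathcal C_r$ and $T_{r,2c_r}<t$, so

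$$a^2Q^G_t(a)=(F\wedge c_r)^2*\nu_t\ge\tfrac14(F\wedge2c_r)^2*\nu_t\ge\varepsilon_r^2/4.$$

This proves (17).

A point where $G>g_{r,c_r}$ lies in some $B_s$ with $s>r$. Since $F>0$ there and $b_s\to0$, there is a last such $s$, and for it $g_{s,b_s}=F\ge G$. Consequently

$$Q^G_t\le Q^{g_{r,c_r}}_t+\sum_{s>r}Q^{g_{s,b_s}}_t.$$

Since $h_r\le d_r\le d_s$ for $s>r$, (17) yields

$$h_r(a)\wedge Q_t(a)\le4\Gamma_{r,c_r}(a)+4\sum_{s>r}\Gamma_{s,b_s}(a)\qquad\text{for }a\le\bar b_r.$$

Take the supremum over $r$, and apply (16) to the two sequences $(c_r)$ and $(b_r)$. We obtain, almost surely,

$$\int_0^1\tilde h(a)\wedge Q_t(a)\,da\lesssim S_t+\xi\qquad\forall t.\tag{18}$$

*Step 5: conclusion.* Under the hypothesis of (ii), (14) gives

$$3d_{p+1}\le\log N(\varepsilon_{p+1})\le C_N(1+12d_p).$$

By (15), $h\lesssim C_N(1+\tilde h)$ on $(0,1]$, and (18) proves (ii).

For (i), carry out Steps 1–4 with the entropy bound $N'(\varepsilon)=N(\varepsilon)\wedge\exp(\varepsilon^{-2})$. The resulting family is also an $(F,N)$-family. The function $h'$ associated with $N'$ satisfies

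$$h'(a)\ge h(a)\wedge a^{-1}\qquad\text{for }a\le1,$$

as one sees by replacing $\varepsilon$ with $\varepsilon\wedge\sqrt a$ in (2). By (15),

$$h'(a)\le12\Big(1+\tilde h(a)+\sum_{r\ge1}h_r(a)1_{\{a>2^rb_r\}}\Big)\qquad\text{for }a\le1.$$

Now $d_r\le\varepsilon_r^{-2}$, so the last sum has integral at most $\sum_{r\ge1}2^{-r}\varepsilon_r\sqrt{d_r}\le1$. Lemma A.3 with $f=h\wedge Q_t$, followed by (18), gives

$$\log(1+J_t)\le4\int_0^1h'(a)\wedge Q_t(a)\,da\lesssim1+S_t+\xi.$$

This proves (i). The final assertions of the theorem hold by construction. $\square$

PROOF OF PROPOSITION 2.6. By (3), either (1) or $F*\nu_\tau<\infty$ implies $J_\tau<\infty$.

In (i), finiteness of $J_\tau$ gives $\int_0^1h(a)\wedge a^{-1}da<\infty$. Lemma A.3 and (3) then give (1).

In (ii), taking $\varepsilon=\sqrt a$ shows that $\liminf_{a\downarrow0}ah(a)>0$. By Lemma A.3, finiteness of $J_\tau$ gives $(F\wedge1)*\nu_\tau\le\int_0^1Q_\tau(a)\,da<\infty$. Since $F$ is an envelope, $F*\nu_\tau<\infty$.

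In (iii), choose $\alpha_k\downarrow0$ in $(0,1)$ with $\alpha_kQ_\tau(\alpha_k)\le4^{-k}$, and put

$$\log N(\varepsilon)=\sum_k\alpha_k^{-1}1_{\{\varepsilon^2\le\alpha_k\}}.$$

Then $\varepsilon\sqrt{\log N(\varepsilon)}\ge1$ at $\varepsilon=\sqrt{\alpha_k}$, so (1) fails. On the other hand,

$$h(a)\le\sum_k\min(\alpha_k^{-1},\alpha_ka^{-2}),\qquad Q_\tau(\alpha_ks)\le4^{-k}\alpha_k^{-1}\max(1,s^{-2}).$$

Substituting $a=\alpha_ks$ in the $k$th term gives

$$J_\tau\le\sum_k\Big(\int_0^11\wedge(4^{-k}s^{-2})\,ds+\int_1^\infty s^{-2}\wedge4^{-k}\,ds\Big)\le\sum_k4\cdot2^{-k}<\infty.\qquad\square$$

PROOF OF COROLLARY 2.7. There is $\delta\in(0,1)$ such that, along a subsequence, $(F^n\wedge1)^2*\nu^n_{\tau^n}\ge2\delta$ with probability at least $2\delta$. Fix $b\in(0,1)$, and note that

$$(F^n\wedge1)^2\le(F^n\wedge b)^2+F^n1_{\{F^n>b\}}.$$

For large $n$ in the subsequence, with probability at least $\delta$, we therefore have $Q^n_{\tau^n}(a)\ge\delta a^{-2}\ge\delta h(a)$ for all $a\in[b,1]$. On this event $J^n_{\tau^n}\ge\delta\int_b^1h(a)\,da$, which tends to infinity as $b\downarrow0$ by (3). Thus $J^n_{\tau^n}$ is not bounded in probability. Any sequence of remainders is bounded in probability, so the families of Theorem 2.4(i) have the required property. $\square$
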